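# Sharp cluster effect bounds for semi-infinite branch-and-bound with few parameter samples per box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-bound algorithms for semi-infinite problems reject a box using finitely many samples of the parameter. We determine the worst-case number of boxes needed to prove a lower bound within $\varepsilon$ of the minimum when each rejection combines at most $k$ optimally chosen samples. We assume Lipschitz gradients and, at global minimizers, a nonzero objective gradient and the Mangasarian–Fromovitz condition. For a fixed number $n\ge2$ of variables, fixed $k$, and growth of order $p\in[2,\infty]$, this number has order $\varepsilon^{-\omega}$ with
$$\omega=\max\Big\{(n-1)\big(\tfrac12-\tfrac1p\big),\ (n-1-k)\big(1-\tfrac1p\big)\Big\},$$
or $\log(1/\varepsilon)$ when $\omega=0$. Here $p=\infty$ means that no growth is assumed. Plain bisection with linear relaxations attains this order. The matching lower bounds hold for arbitrary boxes and exactly solved relaxations, even together with the interval first-order rejection test. In particular, $n-1$ samples remove the cluster effect under quadratic growth, whatever the set of active parameters, and $n-2$ samples do not in general.

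*Keywords:* Semi-infinite programming, branch-and-bound, cluster effect, lower bounds, Helly's theorem

## 1. Introduction

We consider the semi-infinite program (SIP)
$$f^*=\min_{\substack{x\in[x^0]\\ g(x)\le0}}f(x),\qquad g(x)=\max_{y\in Y}\tilde g(x,y),\tag{1}$$
where $[x^0]\subseteq\mathbb R^n$ is a box and $Y$ is compact. Each parameter sample $y\in Y$ gives a relaxation $\tilde g(x,y)\le0$ of the semi-infinite constraint (SIC) $g(x)\le0$. A branch-and-bound algorithm proves a lower bound on $f^*$ by covering $[x^0]$ with boxes, each rejected with its own samples. The following example shows how much depends on the number of samples that are combined.

**Example 1.** *Minimize $-3x_1-4x_2-5x_3$ over $[-1,1]^3$, with $Y=[0,1]$ and*
$$\tilde g(x,y)=\|x\|^2+x_1+x_2+x_3+(3y^2-2y^3)(x_1+2x_2+3x_3)-50y^2(1-y)^2.$$
*The maximum over $y$ is attained at $0$ or $1$, so*
$$g(x)=\|x\|^2+\max\{x_1+x_2+x_3,\ 2x_1+3x_2+4x_3\}.$$
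*The minimizer is the origin, and the relaxation built on the samples $0$ and $1$ is exact. With one sample per box, however chosen, an accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-1/2})$ boxes, by Theorem 14 below.*

Such an accumulation of boxes is called the cluster effect. For nonlinear programs, it has been related to the convergence order of the bounds by Du and Kearfott [5], Neumaier [14], Wechsung et al. [17] and Kannan and Barton [9]. These analyses estimate how many boxes of a prescribed width cover the nearly optimal points. They do not limit the number of constraints used in a box.

Marendet, Goldsztejn, Chabert and Jermann [11] extended the standard interval branch-and-bound algorithm to SIPs. Their algorithm rejects boxes in three ways. Constraint propagation handles one sample at a time. Linear relaxations combine several samples, taken from a parameter paving and from a queue of Blankenship points [4]. The length of this queue is $2n$, a choice based on the generic number of active constraints. Finally, the first-order test of [7] is applied to an enclosure of the generalized gradient of $g$. On one scalable example, they observe a cluster with exponent $(n-2)/2$, as modelled in [7], and find experimentally that the last two techniques counter it. They prove convergence, but no bound on the number of boxes.

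More is known when the same samples serve the whole domain. For convex problems with a Slater point, $n$ samples suffice, as a consequence of Helly's theorem [10]. For nonconvex problems, Still [15] bounds the error of grid discretizations, and Turan et al. [16] bound the size of optimal discretizations by $O(\varepsilon^{-\min\{n,m\}})$, for $m$ parameters and a feasibility tolerance $\varepsilon$. In computational geometry, Arya et al. [2] study quadtrees that approximate a convex body with a limited number of halfspaces per cell, and obtain upper and lower bounds that do not match. To our knowledge, the trade-off between boxes and samples per box has not been determined for (1).

This paper determines it, under the assumptions of Section 2.1. We 1) bound the size of the bisection tree with the exponent $\omega$ given in the abstract, 2) construct problems on which no cover by boxes is smaller by more than a constant factor, even with the first-order test, and 3) show that at a regular minimizer with $q$ active parameters, $2\le q<n$, whose gradients are in general position, $q-1$ samples give the same exponent as a single one. Thus $n-1$ well-chosen samples can replace the queue and the paving midpoints of [11] in lower bounding. When no growth is assumed, $\lceil(n-1)/2\rceil$ samples already give the best worst-case exponent. We count the boxes of the lower bounding process only, and not the work of choosing samples or finding feasible points.

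Section 2 gives the assumptions and the model. Section 3 bounds the size of the bisection tree, and Section 4 proves the matching lower bounds.

## 2. Background

### 2.1. Notation and assumptions

Norms are Euclidean and $B(x,r)$ is a closed ball. We suppose that $n\ge2$, $k\ge1$, $0<\varepsilon\le\frac12$, and that $[x^0]$ has nonempty interior. We write $d=n-1$. The letters $c$ and $C$ denote positive constants, which may change from line to line. They may depend on the problem and on the fixed parameters of the method, but never on $\varepsilon$.

The set $Y$ is any nonempty compact metric space, so several inequality constraints can be merged into one SIC. We write the $2n$ bound constraints as $\tilde g(x,y)\le0$ using $2n$ additional isolated parameters. The enlarged parameter set is $Y^+$, and $g^+=\max_{y\in Y^+}\tilde g(\cdot,y)$. The set of global minimizers is $S$.

For $p\in[2,\infty]$, the class $\mathcal P(n,p)$ consists of the feasible problems (1) that satisfy the following conditions.

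- **(A1)** The functions $\tilde g$ and $\nabla_x\tilde g$ are continuous on $\mathbb R^n\times Y$. The gradients $\nabla f$ and $\nabla_x\tilde g(\cdot,y)$ are Lipschitz on bounded sets, uniformly in $y$.
- **(A2)** At each $x^*\in S$ we have $\nabla f(x^*)\ne0$, and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds: some $u$ satisfies $\nabla_x\tilde g(x^*,y)^Tu<0$ for all $y\in Y^+$ with $\tilde g(x^*,y)=0$.
- **(A3)** If $p<\infty$, then $S$ is finite and $f(x)\ge f^*+c\operatorname{dist}(x,S)^p$ for all feasible $x$.

The maximizers of the lower-level program may be degenerate or infinitely many. With the convention $1/\infty=0$, we define
$$\omega=\max\Big\{d\big(\tfrac12-\tfrac1p\big),(d-k)\big(1-\tfrac1p\big)\Big\},\qquad
\Phi(\varepsilon)=\begin{cases}\varepsilon^{-\omega}&\text{if }\omega>0,\\ \log(1/\varepsilon)&\text{if }\omega=0.\end{cases}\tag{2}$$
We also use
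$$F(x)=f(x)-f^*+\varepsilon,\qquad\varphi(x)=\max\{F(x),g^+(x)\},\qquad\mu(x)=\varepsilon+\operatorname{dist}(x,S)^p,$$
where $\mu(x)=\varepsilon$ if $p=\infty$.

Helly's theorem is used in the following form: a family of compact convex subsets of a $j$-dimensional affine space has a common point if every subfamily of at most $j+1$ members has one.

### 2.2. Rejection tests and certificates

Here a box is any product of intervals, closed or not. A box $[x]\subseteq[x^0]$ is *$k$-rejectable* if there is a set $A\subseteq Y$ of at most $k$ samples such that no $x\in[x]$ satisfies
$$F(x)\le0\quad\text{and}\quad\tilde g(x,y)\le0\ \text{ for all }y\in A.\tag{3}$$
This amounts to solving the sampled relaxation exactly.

For the first-order test, let $y^+_{[x]}$ be the set of parameters in $Y$ that maximize $\tilde g(x,\cdot)$ for some $x\in[x]$ with $g(x)\ge0$. Let $D([x])$ be the interval hull of
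$$\{\nabla_x\tilde g(x,y):x\in[x],\ y\in y^+_{[x]}\}.$$
The box is *first-order rejectable* if $-\lambda\nabla f(x)\notin D([x])$ for all $x\in[x]$ and $\lambda>0$. The enclosure of the generalized gradient in [11, Proposition 5] contains $D([x])$, whatever the paving and the interval extension. Every box discarded by the first-order test of [11] is therefore first-order rejectable.

A *$k$-certificate* is a finite cover of $[x^0]$ by boxes that are $k$-rejectable or first-order rejectable. We denote by $N_k(\varepsilon)$ the least number of boxes in a $k$-certificate.

**Remark 2.** *Certificates also account for contractions. Contracting a domain with respect to one sampled inequality, or to the objective cut, removes a union of at most $2n$ boxes that are $1$-rejectable. Consider a run that proves a lower bound greater than $f^*-\varepsilon$ using only such contractions, interval evaluations, the first-order test and branching. Its number of contractions plus its number of leaves is at least $N_1(\varepsilon)/(2n)$, however many samples take part in the propagation.*

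### 2.3. The bisection tree

Fix $\kappa\ge0$. A closed box $[x]\subseteq[x^0]$ of diameter $w$ is *critical* if, for every $A\subseteq Y$ with at most $k$ elements, some $\xi\in[x]$ satisfies
$$F(\xi)\le\kappa w^2\quad\text{and}\quad\tilde g(\xi,y)\le\kappa w^2\ \text{ for all }y\in A.\tag{4}$$
The bound constraints hold in $[x]$, so the same is then true for $A\subseteq Y^+$.

Starting from $[x^0]$, we bisect every critical box at the midpoint of a longest edge. Let $T_k(\varepsilon)$ be the number of leaves, which is one more than the number of critical boxes in the tree. The leaves are $k$-rejectable, hence $N_k(\varepsilon)\le T_k(\varepsilon)$.

The boxes of depth $j$ have disjoint interiors, volume $2^{-j}\operatorname{vol}[x^0]$ and uniformly bounded aspect ratios. This gives the following packing property.

- **(P)** For fixed $K\ge1$, a measurable set $\Omega$ contains at most $C\operatorname{vol}(\Omega)/w^n$ boxes of the tree with diameter in $[w/K,Kw]$.

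**Remark 3.** *The margin $\kappa w^2$ allows for inexact relaxations. With suitable samples, a noncritical box is rejected by any underestimators whose error is at most $\kappa w^2$. For large $\kappa$, these include suitably lowered tangent planes at the midpoint. If $Y$ is a box and $\tilde g$ is Lipschitz in $y$, suitable samples can be found by enumeration in a grid of mesh $w^2$, at the price of increasing $\kappa$. The value $f^*$ need not be known: a search that selects the box with the least lower bound splits only critical boxes until that bound exceeds $f^*-\varepsilon$.*

## 3. Size of the bisection tree

In this section the problem belongs to $\mathcal P(n,p)$. We may suppose that $k\le d$, since a box that is critical for some $k>d$ is critical for $k=d$, and $\Phi$ is the same in both cases.

We first show that critical boxes lie along a level surface of $f$ (Section 3.1). We then show that they can spread in only $d-k$ directions of this surface (Section 3.2). A volume argument gives their number (Section 3.3).

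### 3.1. Localization near a minimizer

Let $L$ be a Lipschitz constant of $f$, of the functions $\tilde g(\cdot,y)$, $y\in Y^+$, and of their gradients on $[x^0]+B(0,1)$.

Let $x^*\in S$. The directions $u$ allowed by the MFCQ form a nonempty open set, on which $\nabla f(x^*)^Tu\ge0$ by optimality. Since $\nabla f(x^*)\ne0$, this inequality is strict. By compactness of $Y^+$, there are a unit vector $u$, $\eta>0$ and $R\in(0,1]$ such that, on $B(x^*,R)$,
$$\nabla f(x)^Tu\ge\eta,\qquad\nabla_x\tilde g(x,y)^Tu\le-\eta\ \text{ whenever }y\in Y^+\text{ and }\tilde g(x,y)\ge0.\tag{5}$$
If $p<\infty$, we also take $R$ so small that $\operatorname{dist}(x,S)=\|x-x^*\|$ on this ball.

By (5), a constraint decreases along $u$ at rate at least $\eta$ while it is positive, and it cannot become positive again. Hence, for $t\ge0$ and $x,x+tu\in B(x^*,R)$,
$$\tilde g(x+tu,y)\le\max\{0,\tilde g(x,y)-\eta t\}.\tag{6}$$
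Since $p\ge2$, we also have
$$\mu(x)\le C\big(\mu(x')+\|x-x'\|^2\big)\qquad\text{for }x,x'\in B(x^*,R).\tag{7}$$

The first lemma extends the growth condition to infeasible points.

**Lemma 4.** *There is $R_1\in(0,R/2]$ such that every $x\in B(x^*,R_1)$ satisfies $F(x)\ge-C\max\{g^+(x),0\}$ and $\varphi(x)\ge c\mu(x)$.*

*Proof.* Let $t=\max\{g^+(x),0\}/\eta$. Since $g^+(x)\le L\|x-x^*\|$, we have $t\le R/2$ when $R_1$ is small. By (6), the point $x'=x+tu$ is feasible. Therefore
$$F(x)+Lt\ge F(x')\ge c\mu(x')>0.$$
This proves the first inequality. It also shows that $\varphi(x)>0$ and $\mu(x')\le C\varphi(x)$. The second inequality follows from (7) and $t^2\le t\le\varphi(x)/\eta$. □

Consider a critical box with midpoint $x$ and diameter $w\le1$. Applying (4) to singletons gives
$$\varphi(x)\le(\kappa+L)w.\tag{8}$$
The function $\max\{f-f^*,g^+\}$ is continuous, is at most $\varphi$, and is positive outside $S$. Cover the compact set $S$ by the interiors of finitely many balls $B(x^*,R_1/2)$. By (8), there is $w_0\in(0,1]$, independent of $\varepsilon$, such that every critical box with $w\le w_0$ has its midpoint in one of these balls. The tree has $O(1)$ boxes with $w>w_0$, and this remains true if $w_0$ is replaced by a smaller constant.

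We fix one of these balls. A box is *local* if it is a critical box of the tree, has its midpoint in that ball, and has diameter at most $w_0$. It suffices to count the local boxes. For a local box $[x]$ we write $x$ for its midpoint, $w$ for its diameter and $\mu=\mu(x)$. For a second box $[x']$ we write $x'$, $w'$ and $\mu'$. Let $P$ be the orthogonal projection onto $E=u^\perp$, which has dimension $d$.

**Lemma 5.** *Local boxes satisfy $\mu\le Cw$ and*
$$\|x'-x\|\le C\big(\|P(x'-x)\|+w+w'\big).$$

*Proof.* Lemma 4 and (8) give $\mu\le Cw$ and $|F(x)|\le Cw$. Write $x'-x=v+tu$ with $v\in E$. Both $x+v$ and $x'$ lie in $B(x^*,R)$, so (5) gives
$$\eta|t|\le|F(x')-F(x+v)|\le|F(x')|+|F(x)|+L\|v\|.$$
The second inequality follows. □

### 3.2. A cone condition for critical boxes

Let $\sigma\in(0,1]$ be a small constant. The *range* of a local box is
$$s=\sigma\mu/w.\tag{9}$$
The constants in this subsection do not depend on $\sigma$.

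Lemma 6 is the main step. It can be seen as a finite-tolerance analogue of the fact that the points where a convex function of $d$ variables has a subdifferential of dimension at least $k$ form a $(d-k)$-rectifiable set [1]. Convexifying the problem directly would control the critical boxes only up to a distance of order $\sqrt\mu$. The lemma controls them up to the distance $s$, which can be much larger.

**Lemma 6.** *There is $M\ge32$, depending only on $d$, such that the following holds when $\sigma$ and $w_0$ are small enough. Every local box $[x]$ has a subspace $W_{[x]}\subseteq E$ of dimension $d-k$ such that, for every local box $[x']$ and $v=P(x'-x)$,*
$$M\max\{w,w'\}\le\|v\|\le s\quad\Longrightarrow\quad\operatorname{dist}(v,W_{[x]})\le\tfrac14\|v\|.$$

*Proof.* Let $\beta=(4\sqrt d)^{-d}$, $M=8d/\beta$ and $m=d-k+1\le d$. Suppose that no such subspace exists. We can then choose successively local boxes $[x_1],\dots,[x_m]$, with midpoints $x_i$ and diameters $w_i$, such that
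$$P(x_i-x)=\rho_ie_i,\qquad\|e_i\|=1,\qquad M\max\{w,w_i\}\le\rho_i\le s,$$
and $e_i$ is at distance more than $\frac14$ from the span of $e_1,\dots,e_{i-1}$. Indeed, this span is contained in a subspace of $E$ of dimension $d-k$.

The singular values of the matrix $(e_1\cdots e_m)$ are at most $\sqrt m$ and their product is at least $4^{-m}$. The least one is therefore at least $\beta$. Let $H$ be the span of the $e_i$ and $\Pi$ the orthogonal projection of $\mathbb R^n$ onto $H$. Define
$$\tau=4w/\beta,\qquad b=\Pi x+\tau\sum_{i=1}^me_i.$$

*Step 1: any $k$ constraints nearly hold at a point that projects to $b$.* Let $A\subseteq Y^+$ have at most $k$ elements. Take $\xi_0\in[x]$ and $\xi_i\in[x_i]$ that satisfy (4) for $A$ in their respective boxes. The vectors $e_i'=\Pi(\xi_i-\xi_0)/\rho_i$ satisfy $\|e_i'-e_i\|\le2/M$. They therefore form a basis of $H$, whose matrix has least singular value at least $\beta-2\sqrt m/M\ge\beta/2$.

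Define $\alpha_1,\dots,\alpha_m$ by $\sum_i\alpha_ie_i'=b-\Pi\xi_0$. Then
$$\sum_i(\alpha_i-\tau)e_i'=\Pi(x-\xi_0)+\tau\sum_i(e_i-e_i'),$$
so that
$$|\alpha_i-\tau|\le\frac2\beta\Big(w+\frac{2d\tau}M\Big)=\tau.$$
Thus $0\le\alpha_i\le2\tau=Mw/d$, and $t_i=\alpha_i/\rho_i$ lies in $[0,1/d]$. The point
$$\xi=\Big(1-\sum_it_i\Big)\xi_0+\sum_it_i\xi_i$$
is a convex combination of $\xi_0,\dots,\xi_m$, and $\Pi\xi=b$. Lemma 5 gives $\|\xi_i-x\|\le C\rho_i$. Hence
$$\|\xi-x\|\le w+C\sum_i\alpha_i\le C_1w$$
for a constant $C_1$ independent of $w_0$. We require $C_1w_0\le R_1/2$.

For $h=F$ or $h=\tilde g(\cdot,y)$, the function $\hat h=h+\frac L2\|\cdot-x\|^2$ is convex on $[x^0]+B(0,1)$. We denote these functions by $\hat F$ and $\hat g_y$. For $\hat F$, and for $\hat g_y$ with $y\in A$, condition (4) gives $\hat h(\xi_0)\le Cw^2$ and $\hat h(\xi_i)\le C\rho_i^2$. Since $w\le\rho_i\le s$, convexity gives
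$$\hat h(\xi)\le C\Big(w^2+\sum_i\alpha_i\rho_i\Big)\le C_2ws=C_2\sigma\mu.\tag{10}$$

*Step 2: all constraints nearly hold at one point.* For $y\in Y^+$, let
$$K_y=P\big\{\xi\in B(x,C_1w):\ \Pi\xi=b,\ \hat F(\xi)\le C_2\sigma\mu,\ \hat g_y(\xi)\le C_2\sigma\mu\big\}.$$
These are compact convex subsets of $\{z\in E:\Pi z=b\}$, an affine space of dimension $d-m=k-1$. By Step 1, any $k$ of them intersect. By Helly's theorem, they all contain a point $z$.

For each $y$ there is thus a point $z+\theta_yu\in B(x,C_1w)$ at which $F$ and $\tilde g(\cdot,y)$ are at most $C_2\sigma\mu$. Let $\bar\xi=z+(\sup_y\theta_y)u$, which also lies in this ball. By continuity, $F(\bar\xi)\le C_2\sigma\mu$. By (6), $\tilde g(\bar\xi,y)\le C_2\sigma\mu$ for all $y\in Y^+$.

Lemma 4 now gives $\mu(\bar\xi)\le C\sigma\mu$. Since $w^2\le ws=\sigma\mu$, inequality (7) yields $\mu\le C\sigma\mu$. This is a contradiction when $\sigma$ is small. □

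Choose finitely many $(d-k)$-dimensional subspaces of $E$ such that the orthogonal projector onto any $(d-k)$-dimensional subspace is within $\frac14$, in operator norm, of one of theirs. Assign to each local box a chosen subspace $W$ that is this close to $W_{[x]}$. It suffices to count the boxes assigned to one $W$, which we now fix.

Let $V$ be the orthogonal complement of $W$ in $E$, so $\dim V=k$, and write $v=v_V+v_W$. The conclusion of Lemma 6 gives $\|v_V\|\le\|v\|/2$. Hence
$$M\max\{w,w'\}\le\|v\|\le s\quad\Longrightarrow\quad\|v\|\le2\|v_W\|.\tag{11}$$

A local box is *small* if $32Mw\le s$, and *large* otherwise. To each small box we attach the region
$$Z_{[x]}=Px+\big\{v\in E:\ \|v_W\|\le w,\ s/8\le\|v_V\|\le s/4\big\}.$$
Up to a constant factor, its $d$-dimensional volume is
$$w^{d-k}s^k=(\sigma\mu)^{d-k}s^{2k-d}.\tag{12}$$
These regions imitate Minty's parametrization [12], in which the sets $z+\partial h(z)$ are disjoint for a convex function $h$. The next lemma shows that they have bounded overlap, even across different depths of the tree.

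**Lemma 7.** *If $\sigma$ is small enough, every point of $E$ lies in at most $C$ of the regions $Z_{[x]}$.*

*Proof.* Let $\zeta\in Z_{[x]}\cap Z_{[x']}$, where the ranges satisfy $s'\le s$. Then $v=P(x'-x)$ satisfies $\|v_W\|\le w+w'$ and $\|v_V\|\le s/2$, so $\|v\|\le s$. If $\|v\|\ge M\max\{w,w'\}$, then (11) gives $\|v\|\le4\max\{w,w'\}$, which is impossible. Therefore
$$\|v\|<M\max\{w,w'\}\le s/32.$$
It follows that $s/8\le\|(\zeta-Px)_V\|\le s'/4+s/32$, that is, $s'\ge3s/8$.

Lemma 5 gives $\|x'-x\|\le C\max\{w,w'\}$. Since $w^2\le\sigma\mu$ and $w'^2\le\sigma\mu'$, inequality (7) gives
$$\max\{\mu,\mu'\}\le C\min\{\mu,\mu'\}+C\sigma\max\{\mu,\mu'\}.$$
For small $\sigma$, the numbers $\mu$ and $\mu'$ are thus within a constant factor of each other. By (9), so are $w$ and $w'$.

All the boxes whose regions contain $\zeta$ therefore have comparable diameters, and their mutual distances are at most a constant times these diameters. Property (P) concludes the proof. □

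### 3.3. Counting the critical boxes

We now fix $\sigma$ and allow the constants to depend on it.

**Theorem 8.** *For every problem in $\mathcal P(n,p)$, every $k\ge1$ and every $\kappa\ge0$, we have $T_k(\varepsilon)=O(\Phi(\varepsilon))$.*

*Proof. Large boxes.* A large box satisfies $\mu\le Cw^2$. Hence $w\ge c\sqrt\varepsilon$ and $\|x-x^*\|\le Cw^{2/p}$. Consider those with diameter in $[\bar w,2\bar w)$, where $\bar w$ is a power of two. The projections of their midpoints lie in a ball of $E$ that is covered by $O(\bar w^{-d(1-2/p)})$ cells of diameter $\bar w$. By Lemma 5 and (P), each cell receives $O(1)$ boxes. Summing over $\bar w$ gives $O(\varepsilon^{-d(1/2-1/p)})$ if $p>2$, and $O(\log(1/\varepsilon))$ if $p=2$.

*Small boxes.* A small box satisfies $s^2\ge ws=\sigma\mu$, and Lemma 5 gives $s\le C$. Thus
$$c\sqrt\mu\le s\le C.\tag{13}$$

Suppose first that $p=\infty$, so $\mu=\varepsilon$. All regions lie in a fixed bounded set. By (12) and (13), each has volume at least $c\min\{\varepsilon^{d/2},\varepsilon^{d-k}\}=c\varepsilon^\omega$. Lemma 7 gives the result.

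Now let $p<\infty$. To each small box associate the power of two $r$ such that $r/2<\mu^{1/p}\le r$. Then
$$\varepsilon^{1/p}\le r\le C,\qquad\|x-x^*\|\le r,\qquad w\le\sqrt\mu\le Cr.$$
We distinguish three cases.

1. *$s\le r$.* For given $r$, the regions lie in a ball of radius $Cr$. By (12) and (13), each has volume at least $c\min\{\mu^{d/2},\mu^{d-k}r^{2k-d}\}$. By Lemma 7, their number is at most
$$C\big(r^{-(p-2)d/2}+r^{-(p-2)(d-k)}\big)\le C\big(r^{-(p-2)d/2}+r^{-(p-1)(d-k)}\big).$$
The sum over $r$ is $O(\Phi(\varepsilon))$.

2. *$s>r$ and $k<d$.* Fix $r$ and a power of two $\bar s$, and consider the boxes with $\bar s\le s<2\bar s$. Their regions lie in
$$Px^*+\{v\in E:\|v_W\|\le Cr,\ \|v_V\|\le C\bar s\}.$$
This set has volume $O(r^{d-k}\bar s^k)$. By (12) and Lemma 7, there are at most $C(\bar s\,r^{1-p})^{d-k}$ such boxes. The sums over $\bar s\le C$ and over $r\ge\varepsilon^{1/p}$ are geometric, and give $O(\varepsilon^{-(d-k)(1-1/p)})$.

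3. *$s>r$ and $k=d$.* Fix only $\bar s$. For all values of $r$ together, the regions lie in a ball of radius $C\bar s$ around $Px^*$, and each has volume at least $c\bar s^d$. There are thus $O(1)$ of them. By (13), $\bar s$ takes $O(\log(1/\varepsilon))$ values.

All these contributions are $O(\Phi(\varepsilon))$. □

## 4. Size of arbitrary certificates

Each term of $\omega$ has its own obstruction. The term $(d-k)(1-1/p)$ comes from a ridge along which $k+1$ parameters are needed together (Section 4.1). The term $d(1/2-1/p)$ comes from a lower-level maximizer that moves with $x$ (Section 4.2). The boxes now have arbitrary positions and aspect ratios, and the first-order test is allowed.

### 4.1. Several active parameters

We call a $q\times n$ matrix, $2\le q<n$, *oblique* if all its $q\times q$ minors are nonzero and none of its columns has all entries equal. This excludes only a proper algebraic set of matrices.

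**Proposition 9.** *Suppose that (A1) holds, and let $x^*$ be a global minimizer in the interior of $[x^0]$. Let $\Gamma$ be an oblique matrix with rows $a_1^T,\dots,a_q^T$, such that $a_0:=\nabla f(x^*)=-\sum_i\lambda_ia_i$ with all $\lambda_i>0$. Let $p\in[2,\infty]$. Suppose that $Y$ is the union of compact sets $Y_1,\dots,Y_q$ and that, for small $v$,*
$$f(x^*+v)-f^*\le a_0^Tv+C_0\|v\|^p,\qquad\tilde g(x^*+v,y)\le a_i^Tv+C_0\|v\|^p\quad(y\in Y_i),\tag{14}$$
*where the remainders are omitted if $p=\infty$. Then, for $k<q$ and small $\varepsilon$,*
$$N_k(\varepsilon)\ge c\,\varepsilon^{-(n-q)(1-1/p)}.$$

*Proof.* Let $r=r_1\varepsilon^{1/p}$, where $r_1>0$ is a small constant. We choose it so that $B(x^*,2r)\subseteq[x^0]$ and (14) holds on this ball with remainders at most $\varepsilon$. Consider the $(n-q)$-dimensional disc
$$\Delta=x^*+\{v\in\ker\Gamma:\|v\|\le r\}.$$
We show that each box of a $k$-certificate meets $\Delta$ in a set of diameter at most $C\varepsilon$. Covering $\Delta$ then takes at least $c(r/\varepsilon)^{n-q}$ boxes, as claimed.

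Let a box $[x]$ contain distinct points $x',x''\in\Delta$. Put $\delta=x''-x'$ and $\bar x=(x'+x'')/2$. Any $q$ columns of $\Gamma$ are independent, so every nonzero vector of $\ker\Gamma$ has more than $q$ nonzero coordinates. By compactness of the unit sphere of $\ker\Gamma$, there is a set $J$ of $q$ indices with $|\delta_j|\ge c\|\delta\|$ for $j\in J$. The box therefore contains $\bar x+h$ for every $h$ supported on $J$ with $\|h\|\le c\|\delta\|/2$.

For $i=1,\dots,q$, let $h^i$ be the vector supported on $J$ such that
$$a_l^Th^i=-2\varepsilon\quad(1\le l\le q,\ l\ne i),\qquad a_i^Th^i=\frac{2\varepsilon}{\lambda_i}\Big(1+\sum_{l\ne i}\lambda_l\Big).$$
Then $a_0^Th^i=-2\varepsilon$, and $\|h^i\|\le C\varepsilon\le r$ for small $\varepsilon$.

Suppose that $\|\delta\|/\varepsilon$ exceeds a sufficiently large constant. Then $[x]$ contains all the points $\xi^i=\bar x+h^i$. By (14),
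$$f(\xi^i)\le f^*-\varepsilon,\qquad\tilde g(\xi^i,y)\le-\varepsilon\quad(y\in Y_l,\ l\ne i).\tag{15}$$

The box is not $k$-rejectable. Indeed, assign each of the at most $k<q$ samples to one set $Y_l$ that contains it. Some index $i$ receives no sample, and then $\xi^i$ satisfies (3).

The box is not first-order rejectable either. Since $f(\xi^i)<f^*$, we have $g(\xi^i)>0$. By (15), a maximizer $y^i$ of $\tilde g(\xi^i,\cdot)$ lies in $Y_i$, and it belongs to $y^+_{[x]}$. By (14), every $y\in Y_i$ with $\tilde g(x^*,y)\ge0$ satisfies $\nabla_x\tilde g(x^*,y)=a_i$. By continuity and compactness of $Y_i$, the gradient $\nabla_x\tilde g(\xi^i,y^i)$ is therefore arbitrarily close to $a_i$ when $r_1$ is small, uniformly in $\varepsilon$ and $[x]$.

Let $\Lambda=\sum_i\lambda_i$. The vector $-a_0/\Lambda$ is a convex combination of the $a_i$ with positive weights. No column of $\Gamma$ is constant, so this vector is interior to the interval hull of the $a_i$. For small $r_1$, the box $D([x])$ thus contains a fixed neighborhood of $-a_0/\Lambda$, and hence contains $-\nabla f(\xi^1)/\Lambda$. □

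The following example realizes these hypotheses with a single scalar parameter.

**Example 10.** *Let $2\le q<n$ and $a_i=(2^{i-1},3^{i-1},\dots,(n+1)^{i-1})^T$ for $1\le i\le q$. The matrix $\Gamma$ is oblique, its maximal minors being Vandermonde determinants. By Hermite interpolation, choose a polynomial curve $a(y)$ with $a(i)=a_i$ and $a'(i)=0$. On $[x^0]=[-1,1]^n$ and $Y=[1,q]$, define*
$$f(x)=-\sum_{i=1}^qa_i^Tx,\qquad\tilde g(x,y)=a(y)^Tx+\|x\|^p-K\prod_{i=1}^q(y-i)^2,$$
*omitting $\|x\|^p$ if $p=\infty$.*

*On $Y_i=\{y\in Y:|y-i|\le\frac12\}$ we have $\|a(y)-a_i\|\le C(y-i)^2$, while the product is at least $4^{1-q}(y-i)^2$. For large $K$, it follows that $\tilde g(x,y)<\tilde g(x,i)$ for all $x\in[x^0]$ and $y\in Y_i\setminus\{i\}$. Hence (14) holds at the feasible point $x^*=0$, with all $\lambda_i=1$, and only integer parameters can be active.*

*Summing the $q$ constraints at these parameters shows that feasible points satisfy $f(x)\ge q\|x\|^p$, or $f(x)\ge0$ if $p=\infty$. So $f^*=0$ and (A3) holds. The $a_i$ are independent, so $\nabla f\ne0$. At any minimizer, the direction toward an interior point $x$ with $\Gamma x<0$ satisfies the MFCQ. The problem thus belongs to $\mathcal P(n,p)$, and Proposition 9 applies.*

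### 4.2. A moving parameter maximizer

Write $x=(z,t)\in[-1,1]^d\times[-1,1]$, let $Y=[-1,1]^d$, and define
$$f(x)=t,\qquad\tilde g(x,y)=\psi(z)-\|z-y\|^2-\Big(\sum_{j=1}^d(z_j-y_j)\Big)^2-t.\tag{16}$$
Here $\psi(z)=\gamma\|z\|^p$, or $\psi=0$ if $p=\infty$. Let $\rho=(\varepsilon+\psi)^{1/2}$. For finite $p$ we have $\|\nabla\rho(z)\|\le\frac p2\sqrt\gamma\,\|z\|^{p/2-1}$. We fix $\gamma>0$ so that $\|\nabla\rho\|\le\frac14$ on $[-1,1]^d$ for all $\varepsilon$.

This is a multivariate variant of Problem H in Mitsos's test set [13]. The squared sum is added to defeat the first-order test. For $p=\infty$, the exponent obtained below is the classical one for approximating convex bodies [6]. The integral argument is of the type used for Lipschitz certificates in [3].

**Proposition 11.** *Problem (16) belongs to $\mathcal P(n,p)$. Consider a certificate for it, with any number of samples per box. Let $\nu$ be its total number of distinct samples plus its number of first-order rejected boxes. Then $\nu\ge c\,\varepsilon^{-d(1/2-1/p)}$, and $\nu\ge c\log(1/\varepsilon)$ if $p=2$.*

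*Proof.* The only lower-level maximizer is $y=z$, so $g(x)=\psi(z)-t$ and $f^*=0$. For finite $p$, feasible points satisfy $t\ge\gamma\|z\|^p$ and $t\ge t^p$, which gives (A3). At a minimizer $(z,0)$, the direction $(-z,1)$ satisfies the MFCQ. So the problem belongs to $\mathcal P(n,p)$.

We work in the slice $t=-\varepsilon$, where $F=0$ and $g=\rho^2>0$. The cube $[-1,1]^d$ is covered by $\nu$ sets: the sets $\{z:\tilde g((z,-\varepsilon),y)>0\}$ for the samples $y$, and the slices of the first-order rejected boxes. We claim that any two points $z,z'$ of one of these sets satisfy
$$\|z-z'\|\le3\rho(z).\tag{17}$$

For the set of a sample $y$, we have $\|z-y\|<\rho(z)$ and $\|z'-y\|<\rho(z')$. Hence $\|z-z'\|\le2\rho(z)+\frac14\|z-z'\|$, which gives (17).

For the slice of a first-order rejected box $[x]$, let $z^-$ and $z^+$ be the componentwise minimum and maximum of $z$ and $z'$. Both lie in the slice, and both belong to $y^+_{[x]}$. Let $\ell=\sum_j|z_j-z_j'|$. Since $\|\nabla\psi\|=2\rho\|\nabla\rho\|\le\rho/2$, we have for every $j$
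$$\partial_{z_j}\tilde g((z^+,-\varepsilon),z^-)\le\tfrac12\rho(z^+)-2\ell,\qquad\partial_{z_j}\tilde g((z^-,-\varepsilon),z^+)\ge2\ell-\tfrac12\rho(z^-).$$
Suppose that $\ell>\rho(z)$. Then $\rho(z^\pm)\le\rho(z)+\ell/4<2\ell$, so the first derivative is negative and the second is positive. As $\partial_t\tilde g=-1$, the box $D([x])$ contains $(0,-1)=-\nabla f$, a contradiction. Thus $\ell\le\rho(z)$, and (17) holds.

By (17), the diameter of each set is at most three times the infimum of $\rho$ over it. The integral of $\rho^{-d}$ over each set is therefore at most $C$, and
$$\nu\ge c\int_{[-1,1]^d}(\varepsilon+\psi(z))^{-d/2}\,dz.$$
The ball $\|z\|\le\varepsilon^{1/p}$ contributes at least $c\,\varepsilon^{d/p-d/2}$. If $p=2$, the annulus $\sqrt\varepsilon\le\|z\|\le1$ contributes at least $c\log(1/\varepsilon)$. □

### 4.3. The worst-case number of boxes

The two constructions show that Theorem 8 cannot be improved.

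**Theorem 12.** *Let $n\ge2$, $k\ge1$ and $p\in[2,\infty]$, and let $\Phi$ be given by (2). There is a problem in $\mathcal P(n,p)$, with one SIC and a box as parameter domain, for which $N_k(\varepsilon)$ and $T_k(\varepsilon)$ are both $\Theta(\Phi(\varepsilon))$. Its data are polynomials when $p$ is an even integer or $p=\infty$.*

*Proof.* By Theorem 8 and $N_k\le T_k$, only the lower bound on $N_k$ is needed. If $(d-k)(1-1/p)>d(1/2-1/p)$, then $k\le n-2$, and we use Example 10 with $q=k+1$. Otherwise we use Proposition 11, since a $k$-certificate with $N$ boxes has $\nu\le kN$. □

Comparing the two terms of $\omega$ gives the number of samples that is worth combining.

**Corollary 13.** *Among fixed values of $k$, the worst-case exponent over $\mathcal P(n,p)$ is least exactly when $k(1-1/p)\ge(n-1)/2$. In particular:*

1. *For $p=2$, $n-1$ samples per box always give $O(\log(1/\varepsilon))$ boxes, whereas $k\le n-2$ samples can require $\Omega(\varepsilon^{-(n-1-k)/2})$ boxes.*
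2. *For $p=\infty$, $\lceil(n-1)/2\rceil$ samples per box always give $O(\varepsilon^{-(n-1)/2})$ boxes, and no fixed number of samples improves this exponent.*

For $k=1$ and $p=2$ the exponent is $(n-2)/2$, the one observed in [7, 11] for constraint propagation on a particular example. By Remark 2, no choice of samples, pavings or branching points lowers this worst-case exponent for constraint propagation combined with the first-order test.

### 4.4. Regular minimizers

The obstruction of Section 4.1 does not rely on degeneracy. Suppose that a problem in $\mathcal P(n,2)$ has a unique global minimizer $x^*$, interior to $[x^0]$. We call $x^*$ *regular with $q$ active parameters* if the following holds:

- $Y$ is a union of nonempty compact sets $Y_1,\dots,Y_q$, and each function $g_i=\max_{y\in Y_i}\tilde g(\cdot,y)$ is $C^2$ near $x^*$ and vanishes at $x^*$.
- The gradients $a_i=\nabla g_i(x^*)$ are independent, and $a_0:=\nabla f(x^*)=-\sum_i\lambda_ia_i$ with all $\lambda_i>0$.

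This is the situation given by the usual local reduction [8], with linear independence and strict complementarity.

**Theorem 14.** *Let $x^*$ be regular with $q$ active parameters, $2\le q<n$, and suppose that the matrix $\Gamma$ with rows $a_1^T,\dots,a_q^T$ is oblique. Then $N_k(\varepsilon)$ and $T_k(\varepsilon)$ are $\Theta(\varepsilon^{-(n-q)/2})$ for every $k<q$, and $O(\log(1/\varepsilon))$ for every $k\ge q$.*

*Proof.* We use Section 3.1, with $R$ so small that the $g_i$ are $C^2$ on a neighborhood of $B(x^*,R)$, and with $w_0\le R_1/2$.

Let $k<q$. Taylor's formula gives (14) with $p=2$, so Proposition 9 gives the lower bound. For the upper bound, write $v=x-x^*$. The function $\max_{0\le i\le q}a_i^Tv$ depends only on $\Gamma v$ and is positive when $\Gamma v\ne0$. Hence
$$\varphi(x)\ge c\|\Gamma v\|-C\|v\|^2.$$
By (8) and Lemma 5, the midpoint of a local box therefore satisfies
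$$\varepsilon+\|v\|^2+\|\Gamma v\|\le Cw.$$
The local boxes with diameter in $[\bar w,2\bar w)$ thus lie in a set of volume $O(\bar w^{q+(n-q)/2})$. By (P), there are $O(\bar w^{-(n-q)/2})$ of them. Summing over the powers of two $\bar w\ge c\varepsilon$ gives the upper bound.

Now let $k\ge q$. For a local box with midpoint $x$, let $y^i$ maximize $\tilde g(x,\cdot)$ over $Y_i$. The function $g_i-\tilde g(\cdot,y^i)$ is nonnegative, vanishes at $x$ and has a Lipschitz gradient. It is therefore at most $Cw^2$ on the box. Applying (4) to $A=\{y^1,\dots,y^q\}$ gives a point $\xi$ of the box with $\varphi(\xi)\le Cw^2$. By Lemma 4,
$$\varepsilon+\|\xi-x^*\|^2\le Cw^2.$$
By (P), there are $O(1)$ local boxes in each of $O(\log(1/\varepsilon))$ dyadic ranges of diameters. □

## 5. Conclusion

Under (A1)–(A3), the worst-case number of boxes needed with $k$ parameter samples per box has been determined up to a constant factor, for every fixed $n\ge2$, $k\ge1$ and $p\in[2,\infty]$. Bisection with second-order accurate relaxations and well-chosen samples attains it. Other choices of boxes, exactly solved relaxations and the interval first-order test do not improve its order.

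The upper bound leaves open how to find good samples cheaply. We do not claim that the paving midpoints or the Blankenship queue of [11] find them when the lower-level program is degenerate. The constants in Lemma 6 also grow quickly with $n$, and we have not tried to optimize them.
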